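# Sharp complexity exponents for variational inclusion problems with fixed point constraints in $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many operator calls a deterministic algorithm needs to find an $\varepsilon$-approximate zero of $A+B$ that is also a $\delta$-approximate fixed point of $T$. Here $A$ is monotone and Lipschitz, $B$ is maximal monotone and $T$ is relatively nonexpansive. In an infinite-dimensional $L_p$ space with $1<p\le2$, the answer has exact order $\delta^{-2}+\varepsilon^{-1}\delta^{-2/p}$. For $2<p<\infty$, when backward steps may also involve a translate of the duality map, it is $\delta^{-p}+\varepsilon^{-p/2}\delta^{-p^2/4}$ up to a logarithmic factor. For $p\ne2$ and $\varepsilon=\delta$, the combined problem is therefore polynomially harder than either of its parts. The upper bounds come from a strongly convergent Tseng-type algorithm that works in every uniformly smooth Banach space whose modulus of convexity has power type.

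*Key words and phrases.* Tseng algorithm, relatively nonexpansive mapping, acceleration, oracle complexity, $J$-fixed point.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality map $J$. Let $A:E\to E^*$ be monotone and $L$-Lipschitz, $B:E\to2^{E^*}$ maximal monotone, and $T:E\to E$ relatively nonexpansive. We consider the problem

$$\text{find } x\in E \text{ with } 0\in(A+B)x \text{ and } Tx=x, \tag{1.1}$$

whose solution set $\Omega$ is assumed to be nonempty.

Takahashi, Takahashi and Toyoda [21] studied (1.1) in Hilbert spaces for inverse strongly monotone $A$ and nonexpansive $T$. For the inclusion alone, Tseng [23] showed that a second forward step makes inverse strong monotonicity unnecessary, and Shehu [19] carried this method to 2-uniformly convex spaces. Adamu, Kumam, Kitkuan and Padcharoen joined the two lines of work in the following result, of which they also gave an inertial version.

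**Theorem 1.1** ([1]). *Let $E$ be 2-uniformly convex and uniformly smooth. Under suitable conditions on the parameters, the iteration*

$$\begin{cases} y_n=(J+\lambda_nB)^{-1}(Jx_n-\lambda_nAx_n),\\ Jz_n=Jy_n-\lambda_n(Ay_n-Ax_n),\\ Ju_n=\beta_nJz_n+(1-\beta_n)JTz_n,\\ Jx_{n+1}=(1-\theta_n)Jx_n+\theta_n\big(\gamma_nJu+(1-\gamma_n)Ju_n\big)\end{cases} \tag{1.2}$$

*converges strongly to a point of $\Omega$.*

The aim of relaxation and inertia in [1] is acceleration, but the evidence given there is numerical. To measure speed, call $y$ an *$(\varepsilon,\delta)$-solution* if

$$\operatorname{dist}\big(0,(A+B)y\big)\le\varepsilon\quad\text{and}\quad\|y-Ty\|\le\delta.$$

**Remark 1.1.** Much is known about each residual separately. In Hilbert spaces, Tseng's method needs $O(\varepsilon^{-2})$ steps [14], and anchoring reduces this to the optimal $O(\varepsilon^{-1})$; see [7, 26, 6]. For one nonexpansive mapping, Halpern-type iterations need $O(\delta^{-1})$ steps in Hilbert spaces [11, 16] and in normed spaces [4, 10]. Lower bounds for smooth convex minimization in $\ell_p$ are given in [8]. These results do not control both residuals at the same point.

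**Question.** How far can any algorithm for problem (1.1) be accelerated, and how does the answer depend on the space?

Let $N_E(\varepsilon,\delta)$ be the least number of operator calls with which a deterministic algorithm always finds an $(\varepsilon,\delta)$-solution, given that $L=1$ and that $\Omega$ meets the unit ball. A call is an evaluation of $A$, an evaluation of $T$, or a backward step for $B$ formed with $J$ and one translate of $J$ (Definition 2.2). Our main result is the following.

**Theorem 1.2.** *Let $E$ be an infinite-dimensional $L_p$ space (for example $\ell_p$), a Sobolev space $W^{m,p}$, or the Schatten class $S_p$. There are $c,C,\delta_0>0$ such that the following hold for $0<\varepsilon\le1$ and $0<\delta\le\delta_0$.*

*(i) If $1<p\le2$, then*
$$c\big(\delta^{-2}+\varepsilon^{-1}\delta^{-2/p}\big)\le N_E(\varepsilon,\delta)\le C\big(\delta^{-2}+\varepsilon^{-1}\delta^{-2/p}\big).$$
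*This remains true if $B$ is accessed only through $(J+\lambda B)^{-1}$, as in (1.2).*

*(ii) If $2<p<\infty$ and $X=\varepsilon^{-p/2}\delta^{-p^2/4}$, then*
$$c\big(\delta^{-p}+X(\log X)^{1-p/2}\big)\le N_E(\varepsilon,\delta)\le C\big(\delta^{-p}+X\big).$$

For $\varepsilon=\delta$, the bounds proved below compare as follows.

| | inclusion alone | fixed point alone | problem (1.1) |
|---|---|---|---|
| $1<p\le2$ | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-(p+2)/p})$ |
| $2<p<\infty$ | $O(\varepsilon^{-p/2})$ | $\Theta(\varepsilon^{-p})$ | $\varepsilon^{-p(p+2)/4+o(1)}$ |

The upper bound and strong convergence are proved in every $r$-uniformly convex and uniformly smooth space (Theorem 3.2). This covers the spaces of Theorem 1.1 and also $L_p$ for $p>2$.

## 2. Preliminaries

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For $a,x,y\in E$ and $t\in[0,1]$:

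- D1: $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$;
- D2: $\phi\big(a,J^{-1}(tJx+(1-t)Jy)\big)\le t\phi(a,x)+(1-t)\phi(a,y)$;
- D3: $2\langle y-a,Jx-Jy\rangle=\phi(a,x)-\phi(a,y)-\phi(y,x)$.

Taking $a=x$ in D3 gives $\phi(x,y)\le2\langle x-y,Jx-Jy\rangle$.

**Definition 2.1.** A mapping $T$ with fixed point set $F(T)\neq\emptyset$ is *relatively nonexpansive* if $\phi(a,Tx)\le\phi(a,x)$ for all $a\in F(T)$ and $x\in E$, and if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

We use the following standard facts [2, 13, 17].

- The set $F(T)$ is closed and convex.
- For a nonempty closed convex set $Z$, the generalized projection $\Pi_Zx=\operatorname{argmin}_{a\in Z}\phi(a,x)$ is characterized by $\langle a-\Pi_Zx,Jx-J\Pi_Zx\rangle\le0$ for all $a\in Z$. It is relatively nonexpansive, with fixed point set $Z$.
- Adding a continuous, everywhere defined monotone mapping preserves maximal monotonicity.
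- If $M$ is maximal monotone and $\lambda>0$, then $(J+\lambda M)^{-1}$ is single-valued and everywhere defined. The graph $G(M)$ is sequentially closed in the weak $\times$ strong topology.

**Definition 2.2.** A *backward step* takes $a\in E$, $\xi\in E^*$ and $\alpha,\beta\ge0$ with $\alpha+\beta>0$, and returns the unique $y$ such that
$$\xi\in By+\alpha Jy+\beta J(y-a).$$
A *deterministic algorithm* chooses each call, and its output, as an arbitrary function of the previous answers. All other computation is free.

If $\beta=0$, or if $E$ is a Hilbert space, a backward step is an ordinary resolvent evaluation.

From now on $E$ is uniformly smooth and $r$-uniformly convex, with $r\ge2$. That is, its modulus of convexity satisfies $\delta_E(t)\ge ct^r$. Let $\rho_E$ be its modulus of smoothness, and put $\eta=\rho_E^{-1}$. The function $\eta$ is increasing and concave, and $\eta(0)=0$. Since $\rho_E(t)\ge\sqrt{1+t^2}-1$ [12],

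$$\eta(t)\le\sqrt{3t}\qquad(0<t\le1). \tag{2.1}$$

**Lemma 2.1** ([2, 24]). *There are $c_1,c_2>0$ such that, whenever $\|x\|,\|y\|\le R$,*
$$c_1R^2\delta_E\big(\|x-y\|/(4R)\big)\le\phi(x,y)\le c_2R^2\rho_E\big(4\|x-y\|/R\big).$$

**Lemma 2.2.** *There is $\mu\in(0,1]$ such that the following hold for every $\tau\in(0,1]$.*

*(a) $\mu\tau^{1-2/r}\|x-y\|^2\le\phi(x,y)+\tau\min\{\|x\|,\|y\|\}^2$.*

*(b) If $Jz^+=Jy-\lambda(Ay-Az)$ and $0<3\lambda L\le\mu\tau^{1-2/r}$, then $\phi(y,z^+)\le\frac12\phi(y,z)+\tau\|y\|^2$.*

*(c) If $\|x\|\le R$, then $\|Jx-Jy\|\le C_R(\phi(x,y)+\tau)/\eta(\tau)$.*

*If $r=2$, the last terms in (a) and (b) may be omitted.*

*Proof.* (a) The claim is immediate if $\|x-y\|\le\tau^{1/r}\min\{\|x\|,\|y\|\}$. Otherwise both norms are at most $R=2\tau^{-1/r}\|x-y\|$, and Lemma 2.1 applies.

(b) By (a),
$$\phi(y,z^+)\le2\lambda L\|y-z^+\|\,\|y-z\|\le\tfrac13\big(\phi(y,z^+)+\phi(y,z)+2\tau\|y\|^2\big).$$

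(c) If $\|h\|=\eta(\tau)$, then D3 and Lemma 2.1 with radius $R+4$ give
$$2\langle h,Jy-Jx\rangle\le\phi(x,y)+\phi(x+h,x)\le\phi(x,y)+c_2(R+4)^2\tau.$$

For the last assertion let $\tau\to0$. $\square$

**Lemma 2.3** ([18]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. Suppose that $\limsup b_{n_k}\le0$ along every subsequence with $\liminf(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

## 3. Main result

Throughout this section, $M=A+B$.

### 3.1. An accelerated Tseng procedure

A *block* with base $(a,w)\in E\times E^*$ and length $\Lambda>0$ is the following computation. Put $\tilde Ay=A(a+y)$, $\tilde By=B(a+y)-w$, and

$$m=\big\lceil(54\Lambda L/\mu)^{r/2}\big\rceil,\qquad \omega_i=\frac{2(i+1)}{m(m+3)},\qquad\lambda=\Lambda\omega_m.$$

Starting from $z_1=0$, compute for $i=1,\dots,m$

$$\begin{cases}y_i=(J+\lambda\tilde B)^{-1}\big(\frac{i}{i+1}Jz_i-\lambda\tilde Az_i\big),\\ Jz_{i+1}=Jy_i-\lambda(\tilde Ay_i-\tilde Az_i),\\ v_i=\lambda^{-1}\big(\frac i{i+1}Jz_i-Jz_{i+1}\big).\end{cases} \tag{3.1}$$

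Then $(a+y_i,w+v_i)\in G(M)$. The block returns the new base $(a+\bar y,w+\bar v)$, where $\bar y=\sum\omega_iy_i$ and $\bar v=\sum\omega_iv_i$.

The procedure $\mathcal P(A,B,x,\Lambda)$ starts at the base $(x,0)$ and runs successive blocks of lengths $(2/3)^j\Lambda$, $j=0,1,\dots$. It stops after the first block with $m=1$ and returns the last base. Its analysis uses the averaging identity behind the transportation formula of [5]; see also [14].

**Proposition 3.1.** *If $0\in Ms$, then $\mathcal P(A,B,x,\Lambda)$ returns $(y,w)\in G(M)$ with $\|w\|\le16\|x-s\|/\Lambda$. It performs at most $1+6(54\Lambda L/\mu)^{r/2}$ steps (3.1).*

*Proof.* A block with $m=1$ returns a point of $G(M)$. The bound on the number of steps is a geometric sum.

Consider one block. We have $\sum\omega_i=1$, $\omega_i\le2/(m+1)$ and $\lambda(i+1)=(m+1)\Lambda\omega_i$. With $\tau=1/(9(m+1))$,
$$3\lambda L\le\frac{6\Lambda L}{m+1}\le\mu\tau m^{2/r}\le\mu\tau^{1-2/r}.$$
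The definition of $\phi$ and Lemma 2.2(b) therefore give

$$\begin{aligned}2\lambda(i+1)\langle y_i,v_i\rangle&=i\|z_i\|^2-(i+1)\|z_{i+1}\|^2-\|y_i\|^2-i\phi(y_i,z_i)+(i+1)\phi(y_i,z_{i+1})\\&\le i\|z_i\|^2-(i+1)\|z_{i+1}\|^2-\tfrac89\|y_i\|^2.\end{aligned}$$

Sum over $i$ and divide by $m+1$. Telescoping the last line of (3.1) gives $Jz_{m+1}=-\Lambda\bar v$, and convexity gives $\frac1{m+1}\sum\|y_i\|^2\ge\frac12\|\bar y\|^2$. Hence

$$S:=\tfrac49\|\bar y\|^2+\Lambda^2\|\bar v\|^2\le-2\Lambda\sum\omega_i\langle y_i,v_i\rangle. \tag{3.2}$$

Put $\kappa=\sum\omega_i\langle y_i,v_i\rangle-\langle\bar y,\bar v\rangle$. Since $2\Lambda\|\bar y\|\|\bar v\|\le\frac32S$, inequality (3.2) yields $2\Lambda\kappa\le S/2$. For every $(b,g)\in G(\tilde A+\tilde B)$, monotonicity gives
$$\kappa+\langle b-\bar y,g-\bar v\rangle=\sum\omega_i\langle b-y_i,g-v_i\rangle\ge0.$$
So all pairs $(y_i,v_i)$ of the *next* block satisfy $\langle y_i,v_i\rangle\ge-\kappa$. By (3.2), the value of $S$ for that block is at most $2\cdot\frac23\Lambda\kappa\le S/3$.

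Let $S_j$ be the value of $S$ in block $j$. In block $0$, monotonicity gives $\langle y_i,v_i\rangle\ge\langle s-x,v_i\rangle$. Thus $S_0\le2\Lambda\|x-s\|\|\bar v\|\le2\|x-s\|\sqrt{S_0}$, and

$$\|w\|\le\sum_j\frac{\sqrt{S_j}}{(2/3)^j\Lambda}\le\frac{2\|x-s\|}\Lambda\sum_{j\ge0}\Big(\frac{\sqrt3}2\Big)^j\le\frac{16\|x-s\|}{\Lambda}.\qquad\square$$

### 3.2. A relaxed Halpern Tseng-type algorithm

We use $\mathcal P$ to take long inexact proximal steps, in the spirit of Solodov and Svaiter [20]. The relaxation with $T$ comes before the error correction, so that both residuals are controlled at the same point.

**Theorem 3.2.** *Let $E$ be $r$-uniformly convex and uniformly smooth, and let $A,B,T$ be as in (1.1). Let $\|u\|\le R$, and suppose that $\Omega$ contains a point of norm at most $R$. Choose $\sigma_n>0$ and $0<\tau_n\le1/n$, and put $\Lambda_n=768/(\mu\sigma_n\tau_n^{1-2/r})$. Starting from $x_1=u$, define*

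$$\begin{cases}(y_n,\sigma_ng_n)=\mathcal P\big(A,\;B+\sigma_n(J-Jx_n),\;x_n,\;\Lambda_n\big),\\ z_n=J^{-1}\big(\frac12Jy_n+\frac12JTy_n-g_n\big),\\ x_{n+1}=J^{-1}\big(\frac1{n+1}Ju+\frac n{n+1}Jz_n\big).\end{cases} \tag{3.3}$$

*Then $v_n:=\sigma_n(Jx_n-Jy_n+g_n)\in My_n$, and the following hold with constants $C$ depending only on $E$ and $R$.*

*(i) If $\sup\sigma_n<\infty$ and $n\tau_n\to0$, then $\{x_n\}$ and $\{y_n\}$ converge strongly to $\Pi_\Omega u$.*

*(ii) For every integer $K\ge1$ there is $n\in(K,2K]$ with*
$$\|y_n-Ty_n\|\le CK^{-1/r},\qquad\|v_n\|\le\frac{C\sigma_n}{K\eta(1/K)}.$$

*(iii) Given $\varepsilon>0$ and $\delta\in(0,1]$, parameters satisfying (i) can be chosen so that an $(\varepsilon,\delta)$-solution is found with at most $C\delta^{-r}$ evaluations of $T$ and at most*
$$C\Big[\delta^{-r}+\Big(\frac L{\varepsilon\,\eta(\delta^r)}\Big)^{r/2}\Big]$$
*calls in all.*

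*Proof.* Proposition 3.1 gives $v_n\in My_n$. Fix $x^*\in\Omega$, drop the index $n$, and put
$$Q=\phi(y,x)+\tfrac12\phi(z,y)+\tfrac12\phi(z,Ty).$$

**Claim.**
$$\phi(x^*,z)\le\phi(x^*,x)-\tfrac12Q+\tfrac14\tau\|x\|^2\quad\text{and}\quad\|g\|^2\le Q+\tau\|x\|^2. \tag{3.4}$$

*Proof of claim.* From $\langle y-x^*,v\rangle\ge0$ and D3,
$$\phi(x^*,y)\le\phi(x^*,x)-\phi(y,x)+2\langle y-x^*,g\rangle.$$
Since $2g=(Jy-Jz)+(JTy-Jz)$ and $\phi(x^*,Ty)\le\phi(x^*,y)$, D3 also gives
$$\phi(x^*,z)\le\phi(x^*,y)-\tfrac12\phi(z,y)-\tfrac12\phi(z,Ty)-2\langle z-x^*,g\rangle. \tag{3.5}$$
Adding the two inequalities,
$$\phi(x^*,z)\le\phi(x^*,x)-Q+2\|y-z\|\,\|g\|. \tag{3.6}$$

Put $\nu=\mu\tau^{1-2/r}$, and define $h\ge0$ by $\nu h^2=2Q+\tau\|y\|^2$. Lemma 2.2(a) gives $\|y-x\|\le h$ and $\|y-z\|\le h$.

Let $s$ be the zero of $M+\sigma(J-Jx)$. Proposition 3.1 gives $\|g\|\le\nu\|x-s\|/48$. Monotonicity of $M$ gives $\langle y-s,Jy-Js\rangle\le\langle y-s,g\rangle$, so by Lemma 2.2(a),
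$$\nu\|y-s\|^2\le2\|g\|\,\|y-s\|+\nu h^2.$$
If $\|y-s\|>2h$, then $\|x-s\|\le\frac32\|y-s\|$, and the right side is at most $(\frac1{16}+\frac14)\nu\|y-s\|^2$. This is impossible. Hence $\|x-s\|\le3h$ and $\|g\|\le\nu h/16$.

The last term in (3.6) is therefore at most $\nu h^2/8$. By D1, $\|y\|^2\le2\|x\|^2+2Q$, so $\nu h^2\le4Q+2\tau\|x\|^2$. Since $\nu\le1$, both parts of the claim follow.

Now put $a_n=\phi(x^*,x_n)$ and $D=2\phi(x^*,u)+\|x^*\|^2$. By D2, (3.4), $n\tau_n\le1$ and $\|x_n\|^2\le2\|x^*\|^2+2a_n$,
$$(n+1)a_{n+1}+\tfrac n2Q_n\le na_n+\tfrac12a_n+\tfrac12D. \tag{3.7}$$
By induction, $a_n\le D$. Then (3.4) and D1 bound $x_n,y_n,z_n$ and $Ty_n$ in terms of $R$.

(i) Take $x^*=\Pi_\Omega u$. Pair the identity $n(Jz_n-Jx_{n+1})+(Ju-Jx_{n+1})=0$ with $x_{n+1}-x^*$, and use D3 and (3.4). This gives
$$a_{n+1}\le\frac n{n+1}a_n+\frac{b_n}{n+1},\qquad b_n=2\langle x_{n+1}-x^*,Ju-Jx^*\rangle+\tfrac14n\tau_n\|x_n\|^2.$$
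Consider a subsequence along which $\liminf(a_{n+1}-a_n)\ge0$. By (3.7), $Q_n\to0$ along it. Hence $x_n-y_n$, $y_n-z_n$, $y_n-Ty_n$ and $g_n$ tend to zero. So does $v_n$, since $J$ is uniformly continuous on bounded sets. Also $x_{n+1}-z_n\to0$ by D2.

Every weak cluster point of $x_{n+1}$ along this subsequence thus lies in $\Omega$, and so $\limsup b_n\le0$ along it. Lemma 2.3 gives $a_n\to0$, that is, $x_n\to x^*$. By (3.7), $Q_n\to0$, and hence $y_n\to x^*$.

(ii) Take $\|x^*\|\le R$. Summing (3.7) gives $\sum_{n\le2K}nQ_n\le5KD$, so $Q_n\le5D/K$ for some $n\in(K,2K]$. Lemma 2.1 gives $\|y_n-Ty_n\|^r\le CQ_n$. By Lemma 2.2(c) with $\tau=1/K$, together with (3.4) and (2.1), both $\|Jx_n-Jy_n\|$ and $\|g_n\|$ are at most $C/(K\eta(1/K))$.

(iii) Let $C\ge1$ be the constant in (ii). Take
$$K=\lceil(C/\delta)^r\rceil,\qquad\sigma_n=\varepsilon K\eta(1/K)/C,$$
with $\tau_n=1/(2K)$ for $n\le2K$ and $\tau_n=n^{-2}$ afterwards. By (ii), some $n\le2K$ passes the test $\|v_n\|\le\varepsilon$, $\|y_n-Ty_n\|\le\delta$.

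Each resolvent inside $\mathcal P$ is one backward step for $B$. For $n\le2K$,
$$(\Lambda_nL)^{r/2}=O\Big(K^{-1}\big(L/(\varepsilon\eta(1/K))\big)^{r/2}\Big).$$
Sum the costs in Proposition 3.1, and note that $\eta(1/K)\ge c\,\eta(\delta^r)$ by concavity. $\square$

### 3.3. An algorithm using only the ordinary resolvent

The next proof adapts recursive, or accumulative, regularization [3, 9] to the functional $\phi$. Its increasing weights resemble those of the dual-anchor methods in [25].

**Theorem 3.3.** *Let $E$ be 2-uniformly convex, with $\rho_E(t)=O(t^p)$ for some $p\in(1,2]$. Suppose that $\Omega$ meets the unit ball, and let $\varepsilon>0$ and $\delta\in(0,1]$. An $(\varepsilon,\delta)$-solution can be found with $O(\delta^{-2}+L\varepsilon^{-1}\delta^{-2/p})$ evaluations of $A$, $T$ and $(J+\lambda B)^{-1}$.*

*Proof.* Put
$$q=\frac p{p-1},\qquad\sigma=\varepsilon\delta^{-2/q},\qquad\gamma_0=\min\Big\{\frac14,\frac{\mu\sigma}{3L}\Big\},\qquad\lambda=\frac{\gamma_0}\sigma.$$
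Fix $x^*\in\Omega$ in the unit ball. We describe one round, started at a point $x$ with $\phi(x^*,x)\le1$.

Given $z_0=x$ and weights $\Delta_i\ge0$ with $\Gamma_j:=\sum_{i\le j}\Delta_i\le\frac12$, consider the steps

$$\begin{cases}\xi_j=(1-\Gamma_j)Jz_j+\sum_{i\le j}\Delta_iJz_i,\\ y_j=(J+\lambda B)^{-1}(\xi_j-\lambda Az_j),\\ Jz_{j+1}=Jy_j-\lambda(Ay_j-Az_j).\end{cases}$$

Here $v_j=(\xi_j-Jz_{j+1})/\lambda\in My_j$. Expanding $\phi$ and using Lemma 2.2(b), we get for every $a\in E$

$$\phi(a,z_{j+1})+2\lambda\langle y_j-a,v_j\rangle\le(1-\Gamma_j)\phi(a,z_j)+\sum_{i\le j}\Delta_i\big(\phi(a,z_i)-\phi(y_j,z_i)\big). \tag{3.8}$$

In particular $\phi(x^*,z_j)\le\phi(x^*,x)$ for all $j$. A round consists of two such runs.

*First run.* Let $\Gamma_j=\gamma_j$, where $\gamma_{j+1}=\gamma_j(1-\gamma_j)^{-1/(2q)}$. Stop after the first step $m$ with $\gamma_m\ge\frac14$. Then $\gamma_m\le\frac13$. Also $m\le2q/\gamma_0$, because $1/\gamma_{j+1}\le1/\gamma_j-1/(2q)$.

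Let $s_j$ be the zero of $M_j=\lambda M+\sum_{i\le j}\Delta_i(J-Jz_i)$, and put $d_j=\phi(s_j,z_j)$. For $(y,v)\in G(M)$, monotonicity and D3 give

$$2\lambda\langle y-s_j,v\rangle\ge\sum_{i\le j}\Delta_i\big(\phi(s_j,z_i)+\phi(y,s_j)-\phi(y,z_i)\big). \tag{3.9}$$

Taking $(y,v)=(x^*,0)$ shows that $\phi(x^*,s_j)\le1$. Combining (3.9) with (3.8) at a step $l\ge j$ gives
$$\phi(s_j,z_{l+1})\le(1-\gamma_l)\phi(s_j,z_l)+\sum_{j<i\le l}\Delta_i\phi(s_j,z_i).$$
Hence $\phi(s_j,z_l)\le d_j$ for $l\ge j$, and $\phi(s_j,z_{j+1})\le(1-\gamma_j)d_j$.

Monotonicity of $M_j$ gives $\langle s_{j+1}-s_j,Jz_{j+1}-Js_{j+1}\rangle\ge0$, so $d_{j+1}\le\phi(s_j,z_{j+1})$ by D3. Therefore $d_j\le(\gamma_0/\gamma_j)^{2q}d_0$.

On bounded sets, Lemma 2.2(c) yields $\|Ja-Jb\|\le C\phi(a,b)^{1/q}$. Thus $\|Jz_j-Jz_l\|\le C(\gamma_0/\gamma_j)^2d_0^{1/q}$ for $l\ge j$. Now
$$\lambda v_m=Jz_m-Jz_{m+1}+\sum_{i\le m}\Delta_i(Jz_i-Jz_m)\quad\text{and}\quad\sum_{i\le m}\Delta_i\gamma_i^{-2}\le\frac2{\gamma_0}.$$
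It follows that
$$\|v_m\|\le C\sigma d_0^{1/q}. \tag{3.10}$$

Put $y=y_m$, $g=\lambda(Ay-Az_m)$ and $Jz=\frac12(Jy+JTy)-g$. Since $\lambda v_m=\xi_m-Jy+g$, monotonicity and D3 give
$$\phi(x^*,y)\le\phi(x^*,x)-\tfrac12\phi(y,z_m)+2\langle y-x^*,g\rangle.$$
Add (3.5), and use $2\|y-z\|\|g\|\le\frac13\big(\phi(z,y)+\phi(y,z_m)\big)$ and Lemma 2.2(a). The result is
$$\phi(x^*,z)\le\phi(x^*,x)-\tfrac\mu{12}\|y-Ty\|^2. \tag{3.11}$$

*Second run.* Start again from $x$, with $\Delta_0=\gamma_0/2$ and all other weights zero. Keep $s_0$ and $d_0$ from the first run. Add (3.8) for $a=s_0$ and for $a=x^*$, and apply the case $j=0$ of (3.9) from the first run. The quantity
$$F_j=\phi(s_0,z_j)+\phi(x^*,z_j)-\phi(x^*,x)+d_0$$
then satisfies $F_{j+1}\le(1-\gamma_0/2)F_j$, and $F_0=2d_0$. After $\lceil4/\gamma_0\rceil$ steps we reach a point $z'$ with
$$\phi(x^*,z')\le\phi(x^*,x)-d_0/2. \tag{3.12}$$

The algorithm begins with $x=0$. If $\|y-Ty\|>\delta$, it replaces $x$ by $z$. Otherwise, if $\|v_m\|>\varepsilon$, it replaces $x$ by $z'$. Otherwise it returns $y$. By (3.10)–(3.12), each replacement lowers $\phi(x^*,x)$ by at least $c\delta^2$. So there are $O(\delta^{-2})$ rounds, each costing $O(1/\gamma_0)=O(1+L\varepsilon^{-1}\delta^{2/q})$ calls. $\square$

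### 3.4. Lower bounds

In this subsection $E$ contains a complemented isometric copy of $\ell_p$, $1<p<\infty$. Its unit vectors are $e_i$, and its coordinate functionals $e_i^*$ are extended to $E$. We put
$$r=\max\{p,2\},\qquad k=\frac r{r-1},\qquad\theta=\delta^{\max\{2/p,\;p/2\}}.$$

The first lemma explains the new exponents. On a suitable affine subspace, a fixed point residual $\delta$ determines one coordinate to the finer accuracy $\theta$. Let $(\zeta_1,\zeta_2)=(0,\frac12)$ if $p\le2$, and $(\zeta_1,\zeta_2)=(\frac12,0)$ if $p>2$. With $b=\theta/\delta$, define
$$Z=\{x\in\ell_p:x_2=\zeta_2\},\qquad H=\{x\in\ell_p:x_1-\zeta_1+b(x_2-\zeta_2)=0\}.$$

**Lemma 3.4.** *There is $C_1=C_1(p)$ such that, if $\delta\le\frac18$, $y\in Z$ and $\|y-\Pi_Hy\|\le\delta$, then $|y_1-\zeta_1|\le C_1\theta$.*

*Proof.* The restriction of $\phi$ to $\ell_p$ is the corresponding functional of $\ell_p$, so we may compute there. In $\ell_p$ we have $(Jx)_i=\|x\|^{2-p}\psi(x_i)$, where $\psi(s)=|s|^{p-1}\operatorname{sgn}s$.

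Let $z=\Pi_Hy$. Then $Jy-Jz=t(e_1^*+be_2^*)$ for some $t\in\mathbb R$. Moreover $|z_2-\zeta_2|\le\delta$, $|z_1-\zeta_1|\le\theta$ and $\|y\|,\|z\|\ge\frac14$. With $\chi=(\|z\|/\|y\|)^{2-p}=1+O(\delta)$, we obtain
$$\psi(y_1)-\chi\psi(z_1)=b^{-1}\big(\psi(y_2)-\chi\psi(z_2)\big). \tag{3.13}$$

**Case 1:** $p\le2$. The right side of (3.13) is $O(\delta/b)=O(\theta^{p-1})$, and so is $\psi(z_1)$. Hence $y_1=O(\theta)$.

**Case 2:** $p>2$. Now $y_2=0$, so both $t$ and the right side of (3.13) are $O(\delta^{p-1}/b)=O(\theta)$. Since $\big|\|y\|-\|z\|\big|\le\|Jy-Jz\|\le2|t|$, we get $\chi=1+O(\theta)$. As $y_1,z_1\in[\frac14,\frac34]$, equation (3.13) gives $y_1-z_1=O(\theta)$. $\square$

The second lemma provides a monotone Lipschitz mapping that reveals only one new direction per call.

**Lemma 3.5.** *Let $\Sigma=\{\omega\in\mathbb R_+^n:\sum\omega_j\le1\}$ and $\ell=(r-1)(2\log(n+1))^{1-2/r}$. There is a mapping $\omega:\mathbb R^n\to\Sigma$ with the following properties.*

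*(a) $\langle\omega(d)-\omega(d'),d-d'\rangle\ge\ell^{-1}\|\omega(d)-\omega(d')\|_k^2$.*

*(b) If $\omega_j(d)>0$, then $d_j\ge0$. If $\sum_j\omega_j(d)<1$, then $d_j\le5$ for all $j$.*

*(c) If $d_i=d_{i+1}=\dots=d_n$, then $\omega_j(d)=0$ for all $j>i$.*

*Proof.* For $\omega\in\Sigma$ put
$$u_j=n^{-k}+\sum_{i\ge j}\omega_i^k,\qquad R_j=u_j^{2/k-1}\omega_j^{k-1},\qquad G_j=\omega_j+2\sum_{i<j}\omega_i+R_j+\frac jn.$$
Then
$$0\le R_j\le u_j^{1/k}\le\frac1n+\sum_{i\ge j}\omega_i, \tag{3.14}$$
so $0\le G_j\le5$. We first show that $G$ is strongly monotone. Its linear part has the quadratic form $(\sum h_j)^2\ge0$, so it is enough to consider $R$.

At an interior point of $\Sigma$ and for $h\in\mathbb R^n$, put $\pi_j=\omega_j^k/u_j$ and $c_j=\sum_{i\ge j}\omega_i^{k-1}h_i$, with $c_{n+1}=0$. Differentiation gives
$$\langle h,R'(\omega)h\rangle=(k-1)\sum_j\pi_j^{1-2/k}h_j^2+(2-k)\sum_ju_j^{2/k-2}c_j(c_j-c_{j+1}).$$
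We have $c_j(c_j-c_{j+1})\ge\frac12(c_j^2-c_{j+1}^2)$, and $u_j^{2/k-2}$ increases with $j$. Summation by parts shows that the second sum is nonnegative.

Next, $\sum\pi_j\le\log(u_1/u_{n+1})\le2\log(n+1)$. By Hölder's inequality,
$$\|h\|_k^2\le\Big(\sum\pi_j^{1-2/k}h_j^2\Big)\Big(\sum\pi_j\Big)^{1-2/r}\le\ell\,\langle h,R'(\omega)h\rangle.$$
By integration and continuity, $\langle\omega-\omega',G(\omega)-G(\omega')\rangle\ge\ell^{-1}\|\omega-\omega'\|_k^2$ on $\Sigma$.

Let $\omega(d)$ be the unique $\omega\in\Sigma$ such that $\langle\omega'-\omega,d-G(\omega)\rangle\le0$ for all $\omega'\in\Sigma$. Then (a) holds. Decreasing or increasing one coordinate of $\omega$ gives (b).

For (c), let $j$ be the last index with $\omega_j>0$, and suppose that $j>i$. Moving mass from $j$ to $j-1$ gives $G_j-G_{j-1}\le d_j-d_{j-1}=0$. But (3.14) gives
$$G_j-G_{j-1}=\omega_j+\omega_{j-1}+\tfrac1n-R_{j-1}+R_j\ge R_j>0,$$
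a contradiction. $\square$

**Theorem 3.6.** *Let $E$ be a uniformly convex and uniformly smooth space containing a complemented isometric copy of $\ell_p$. There is $c>0$ such that, for $\varepsilon\in(0,1]$ and $\delta\in(0,\frac18]$, every integer $N\ge N_E(\varepsilon,\delta)$ satisfies*
$$N+1\ge c\,\delta^{-r}\qquad\text{and}\qquad(N+1)\big(\log(2N+3)\big)^{r/2-1}\ge c\,(\varepsilon\theta)^{-r/2}.$$

*Proof.* We use the resisting oracle method of Nemirovski and Yudin [15]. Fix a successful algorithm that makes $N$ calls, and put $n=2(N+1)$.

Let $W$ be the space $\ell_r$ on $n$ groups of $N+2$ coordinates each. There are linear maps $U:E\to W$ and $V:W\to\overline{\operatorname{span}}\{e_i:i\ge3\}$ with
$$UV=I,\qquad Ue_1=Ue_2=0,\qquad\|U\|\le1,\qquad\|V\|\le C_0,$$
where $C_0\ge1$ depends only on $E$. For $p\ge2$ this is clear. For $p<2$ it holds because $\ell_p$ contains uniformly complemented Euclidean subspaces of all finite dimensions, by Khintchine's inequality [12]. Put $c_0=1/(14C_0)$ and $a=c_0n^{-1/r}$.

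We shall attach a point $x^{(i)}$ to the $i$th call, and write $x^{(N+1)}$ for the output. We choose unit functionals $f_j\in W^*$, with $f_j$ supported on the $j$th group, so that
$$\langle Ux^{(i)},f_j\rangle=0\quad\text{whenever } i\le j. \tag{3.15}$$
For $j\le N+1$, we choose $f_j$ as soon as $x^{(j)}$ is known. The others are chosen at the end. Each choice is possible because a group has $N+2$ coordinates. Let $h_j\in W$ be the unit vector with $\langle h_j,f_j\rangle=1$; it is supported on the same group.

In both constructions below, the $i$th answer depends only on $f_1,\dots,f_i$. The answers are therefore consistent with the final instance.

*The first inequality.* Take $A=B=0$ and $x^*=aV\sum h_j$, so that $\|x^*\|\le1$. Given $x$, let $j$ be the first index with $\langle Ux,f_j\rangle<a/2$. Let $Tx$ be the generalized projection of $x$ onto $\{z:\langle Uz,f_j\rangle\ge a\}$. If there is no such index, let $Tx=x^*$.

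For every $x$ we have $\phi(x^*,Tx)\le\phi(x^*,x)$, and either $\|x-Tx\|\ge a/2$ or $Tx=x^*$. So $T$ is relatively nonexpansive with $F(T)=\{x^*\}$.

Attach to a call of $T$ its argument, and to any other call the point $0$. By (3.15), the index used at $x^{(i)}$ is at most $i$. In particular the output has fixed point residual at least $a/2$. Hence $a\le2\delta$, which is the first inequality.

*The second inequality.* Put $\sigma=a^2/\ell$. It suffices to derive a contradiction from
$$2^{2-r}\sigma c_0^r\ge\tfrac94C_1\varepsilon\theta. \tag{3.16}$$

**Step 1: the mappings $T$ and $A$.** Take $T=\Pi_H$. For $h\in W$ put
$$d_j(h)=7-\frac{\langle h,f_j\rangle}a,\qquad A_0h=-\frac a\ell\sum_j\omega_j(d(h))f_j,\qquad A=U^*A_0U.$$
Lemma 3.5(a) gives $\langle x-x',Ax-Ax'\rangle\ge\|Ax-Ax'\|^2$. So $A$ is monotone and 1-Lipschitz.

**Step 2: the solution.** Let $J_r:W\to W^*$ act on each coordinate by $s\mapsto|s|^{r-1}\operatorname{sgn}s$. It satisfies
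$$\langle h-h',J_rh-J_rh'\rangle\ge2^{2-r}\|h-h'\|^r.$$
The continuous coercive mapping $A_0+\sigma J_r$ has a zero $h^*$. Writing $\omega=\omega(d(h^*))$, we find that $h^*=\sum t_jh_j$, where $t_j\ge0$ and $\omega_j=at_j^{r-1}$.

The first part of Lemma 3.5(b) gives $t_j\le7a$. Hence $\sum\omega_j\le7^{r-1}c_0^r<1$, and the second part gives $t_j\ge2a$. The point
$$x^*=\zeta_1e_1+\zeta_2e_2+Vh^*$$
lies in $Z\cap H$ and has norm at most $1$.

Call $x$ *far* if $\|Ux-h^*\|\ge c_0$. Every $x$ with $\langle Ux,f_j\rangle=0$ for all $j>n/2$ is far, because then $\|Ux-h^*\|^r\ge\frac n2(2a)^r\ge c_0^r$.

**Step 3: the operator $B$.** Put $\beta(w)=\varepsilon\big(w/(C_1\theta)-3\big)$, and let $N_Z$ be the normal cone operator of $Z$ in $E$. The operator
$$B_0x=\sigma U^*J_rUx+\beta\big(\langle x,e_1^*\rangle-\zeta_1\big)e_1^*+N_Zx$$
is maximal monotone and does not depend on the $f_j$.

Let $x\in Z$ be far, $\xi\in B_0x$ and $w=x_1-\zeta_1$. Since $-Ax^*=\sigma U^*J_rh^*$, inequality (3.16) gives
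$$\langle x-x^*,\xi+Ax^*\rangle\ge2^{2-r}\sigma c_0^r+w\beta(w)\ge2^{2-r}\sigma c_0^r-\tfrac94C_1\varepsilon\theta\ge0.$$
Thus the set
$$\{(x,\xi)\in G(B_0):x\text{ is far}\}\cup\{(x^*,-Ax^*)\}$$
is monotone. Let $B$ be a maximal monotone extension of it. Then $x^*\in\Omega$.

**Step 4: the answers.** Attach to a call of $A$ or $T$ its argument. By (3.15) and Lemma 3.5(c), $Ax^{(i)}$ depends only on $f_1,\dots,f_i$. The mapping $T$ does not depend on the $f_j$.

Answer each backward step as if the operator were $B_0$, and attach the answer to that call. By (3.15), this point is far. By uniqueness, it is also the correct answer for $B$.

**Step 5: the output.** The output $y$ is far and is an $(\varepsilon,\delta)$-solution. Let $\xi\in By$.

The point $\zeta_1e_1+\zeta_2e_2\in Z$ is far, so its image under $B$ contains a translate of the annihilator of $Z-Z$. Monotonicity therefore forces $y\in Z$.

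All points $y+te_1$ are far and lie in $Z$. With $w=y_1-\zeta_1$, monotonicity gives $t\big(\beta(w+t)-\langle e_1,\xi\rangle\big)\ge0$ for all $t\in\mathbb R$. Hence $\langle e_1,\xi\rangle=\beta(w)$.

Lemma 3.4 gives $|w|\le C_1\theta$. Since $\langle e_1,Ay\rangle=0$, we conclude that $\|Ay+\xi\|\ge|\beta(w)|\ge2\varepsilon$. This holds for every $\xi\in By$, a contradiction. $\square$

**Remark 3.1.** In the second construction $A$ is inverse strongly monotone, and $T$ is the generalized projection onto an affine subspace that may be disclosed to the algorithm.

### 3.5. Corollaries

*Proof of Theorem 1.2.* The listed spaces are $\max\{p,2\}$-uniformly convex and satisfy $\rho_E(t)=O(t^{\min\{p,2\}})$ [12, 22]. Here $W^{m,p}$ carries its usual norm, which makes it a subspace of an $L_p$ space. Hence $\eta(\delta^r)\ge c\theta$, and Theorems 3.2 and 3.3 give the upper bounds.

Each of these spaces contains a complemented isometric copy of $\ell_p$, spanned by disjointly supported functions or by diagonal operators. Theorem 3.6 gives the lower bounds once $\delta_0$ is small enough. For $p>2$ we use that either $2N+3\ge X$ or $\log(2N+3)\le\log X$. $\square$

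Taking $\varepsilon=\delta$ gives the following.

**Corollary 3.7.** *In the spaces of Theorem 1.2, the best worst-case bound on the larger of the two residuals after $N$ deterministic calls has order $N^{-p/(p+2)}$ for $1<p\le2$. For $2<p<\infty$ it is $N^{-4/(p(p+2))+o(1)}$.*

In particular, no deterministic choice of relaxation, inertia or step sizes in (1.2) can guarantee a faster rate.

## 4. Applications

### 4.1. Application to $J$-fixed points

A mapping $S:E\to E^*$ is relatively $J$-nonexpansive exactly when $T=J^{-1}S$ is relatively nonexpansive [1]. Its $J$-fixed points are the solutions of $Sx=Jx$.

**Theorem 4.1.** *In Theorem 3.2, let $T=J^{-1}S$ with $S$ relatively $J$-nonexpansive. Under the conditions of part (i), the iterates converge strongly to a zero of $A+B$ that is a $J$-fixed point of $S$. The index in part (ii) can be chosen so that also*
$$\|Jy_n-Sy_n\|\le \frac{C}{K\eta(1/K)}.$$

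*Proof.* Only the estimate needs proof. Apply Lemma 2.2(c) with $\tau=1/K$ to the pairs $(z_n,y_n)$ and $(z_n,Ty_n)$, and use $Q_n\le5D/K$. $\square$

### 4.2. Application to convex minimization

Let $f$ be proper, convex and lower semicontinuous, and let $g$ be convex with $L$-Lipschitz gradient. Suppose that $T$ fixes a minimizer $x^*$ of $f+g$. With $A=\nabla g$ and $B=\partial f$, the subgradient inequality gives
$$(f+g)(y_n)-\min(f+g)\le\langle y_n-x^*,v_n\rangle\le C\|v_n\|.$$
Thus Theorem 3.2(iii) also bounds the cost of finding a $\delta$-approximate fixed point with objective error $O(\varepsilon)$. We do not claim optimality for this subclass, since the hard operators of Section 3.4 are not constructed as subdifferentials.

### 4.3. Conclusion

In $L_p$, the cost of problem (1.1) depends on the modulus of smoothness as well as the modulus of convexity. The deterministic complexity is determined up to constants for $1<p\le2$, and up to a logarithmic factor for $p>2$. We have not settled whether this logarithmic gap can be closed, whether ordinary resolvents suffice for $p>2$, or whether randomization helps.

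## References

[1] Adamu, A.; Kumam, P.; Kitkuan, D.; Padcharoen, A. Relaxed modified Tseng algorithm for solving variational inclusion problems in real Banach spaces with applications. *Carpathian J. Math.* **39** (2023), 1–26.

[2] Alber, Y.; Ryazantseva, I. *Nonlinear Ill-posed Problems of Monotone Type.* Springer, 2006.

[3] Allen-Zhu, Z. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[4] Bravo, M.; Cominetti, R.; Lee, J. Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996.

[5] Burachik, R. S.; Sagastizábal, C.; Svaiter, B. F. $\varepsilon$-enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, 1999, 25–43.

[6] Cai, Y.; Oikonomou, A.; Zheng, W. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. *ICML*, 2024.

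[7] Diakonikolas, J. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.

[8] Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **31** (2015), 1–14.

[9] Lan, G.; Ouyang, Y.; Zhang, Z. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.

[10] Lee, J. Optimal oracle complexity of dual Halpern iteration in normed spaces. arXiv:2610.26484.

[11] Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **15** (2021), 405–418.

[12] Lindenstrauss, J.; Tzafriri, L. *Classical Banach Spaces I, II.* Springer, 1977, 1979.

[13] Matsushita, S.; Takahashi, W. A strong convergence theorem for relatively nonexpansive mappings in a Banach space. *J. Approx. Theory* **134** (2005), 257–266.

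[14] Monteiro, R. D. C.; Svaiter, B. F. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.* **20** (2010), 2755–2787.

[15] Nemirovski, A. S.; Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[16] Park, J.; Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

[17] Rockafellar, R. T. On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.* **149** (1970), 75–88.

[18] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

[19] Shehu, Y. Convergence results of forward-backward algorithms for sum of monotone operators in Banach spaces. *Results Math.* **74** (2019), no. 4.

[20] Solodov, M. V.; Svaiter, B. F. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. *Math. Oper. Res.* **25** (2000), 214–230.

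[21] Takahashi, S.; Takahashi, W.; Toyoda, M. Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces. *J. Optim. Theory Appl.* **147** (2010), 27–41.

[22] Tomczak-Jaegermann, N. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ $(1\le p<\infty)$. *Studia Math.* **50** (1974), 163–182.

[23] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[24] Xu, Z.-B.; Roach, G. F. Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. *J. Math. Anal. Appl.* **157** (1991), 189–210.

[25] Yoon, T.; Kim, J.; Suh, J. J.; Ryu, E. K. Optimal acceleration for minimax and fixed-point problems is not unique. arXiv:2404.13228.

[26] Yoon, T.; Ryu, E. K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
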